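\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{model}{Model}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xn}{\tilde{x}_n}
\DeclareMathOperator{\vol}{vol}

\title{An exact likelihood for functional parameters\\ defined by bounded estimating equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonparametric prior can be reweighted to give a functional parameter a chosen marginal distribution. The weight involves a density that is rarely known, and the resulting likelihood for the parameter depends on the nonparametric prior. We remove both difficulties for bounded estimating equations in any dimension, provided that the origin is interior to the convex hull of the range of the estimating function. We construct a proper nonparametric prior whose marginal likelihood is exactly proportional to the volume of an explicit convex set, and is free of any base measure or precision parameter. The identity holds at every sample size, for samples that avoid a fixed countable set of points generating the hull. It rests on an extension of the Poisson--Dirichlet distribution to convex constraints. For a vector of means and a log-concave marginal prior, given by the usual oracles, the posterior can be sampled in polynomial time. Sampling from the reweighted Dirichlet process posterior is NP-hard on the same class of problems. Under standard regularity conditions the new posterior is asymptotically normal with the efficient variance.

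\textit{Keywords:} Bayesian; Estimating equation; Functional parameter; Point process; Semiparametric.
\end{abstract}

\section{Introduction}

We study Bayesian inference for a parameter $\theta$ that is tied to the common distribution $F$ of the observations by an estimating equation, $\int\psi(x,\theta)F(\dd x)=0$. Means, quantiles, regression coefficients and doubly robust estimands have this form. The analyst holds a subjective prior $p_\theta$ for the parameter and is unwilling to restrict $F$ to a parametric family. What the analyst lacks is a likelihood: a function that can be written down, that turns every $p_\theta$ into a true posterior distribution, and that does not depend on a choice of prior for the rest of $F$.

Functions that can be written down are plentiful. Bayesian empirical likelihood \citep{owen,lazar} uses a profile likelihood, and the general Bayes method \citep{bissiri} uses an exponentiated loss. Neither is derived from a joint model for the parameter and the data; see \citet{monahan} and \citet{mcalinn} on when such substitutions are legitimate. The Bayesian bootstrap \citep{rubin} and the exponentially tilted empirical likelihood \citep{schennach} arise as limits along sequences of priors. Proper priors for moment conditions were given by \citet{kitamura} and \citet{bornn}, but their likelihood for $\theta$ is an integral that depends on the prior for the nuisance parameter.

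\citet{meng} start from a nonparametric proposal model, usually a Dirichlet process, and reweight it by $p_\theta/q_\theta$, where $q_\theta$ is the density of $\theta$ under the proposal. They call this $\theta$-augmentation. The construction is also the marginally specified prior of \citet{kessler}. The posterior is proportional to $p_\theta$ times the \emph{effective likelihood} $q_{\theta\mid\xn}/q_\theta$, where $q_{\theta\mid\xn}$ is the posterior density under the proposal given the data $\xn=(x_1,\dots,x_n)$. Both papers identify the unknown density $q_\theta$ as an obstacle, as do \citet{tang}. Meng and Stephens use a density estimator limited to six dimensions, and they ask for an algorithmic or theoretical remedy in higher dimensions.

We show that no general polynomial-time remedy exists for the Dirichlet process proposal unless $\mathrm{NP}=\mathrm{RP}$, and that a different proposal removes the problem. Let $\psi(\cdot,t)$ be bounded, let $K_t$ be the closed convex hull of its range, and suppose that the origin is interior to $K_t$. Put $\rho_t(y)=\inf\{r>0:y\in rK_t\}$ and
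\begin{equation}\label{eq:L}
L_n(t;\xn)=\E\exp\Big\{-\rho_t\Big(-\sum_{i=1}^nE_i\,\psi(x_i,t)\Big)\Big\},
\end{equation}
where the $E_i$ are independent standard exponential variables. Our main result is that \eqref{eq:L} is, up to a factor free of $t$, exactly the marginal likelihood of a proper nonparametric prior on the distributions that solve the estimating equation at $t$. One prior serves for all $n$, ties are allowed, and its base measure and precision do not appear in \eqref{eq:L}. The sample must avoid a fixed countable set whose points generate the hulls $K_t$. Continuous data do so almost surely. We show that an exceptional set cannot be dispensed with.

The quantity \eqref{eq:L} has a history outside Bayesian inference. Draw uniform Dirichlet weights for the $n$ observations and one spare share. Then $L_n$ is the probability that the spare share can be placed so that the estimating equation holds. It is thus a plausibility in the sense of \citet{dempster}, and the same weights underlie the imprecise Dirichlet model of \citet{walley} and the test of \citet{gaffke}. For a quantile it is the substitution likelihood of \citet{jeffreys}. Our contribution is the prior that makes it a likelihood. To obtain that prior we realize a prescribed family of correlation functions by a point process. The inclusion--exclusion approach to such problems goes back to \citet{lenard}; see also \citet{kuna}. Our process is analogous to those of \citet{shearer} and \citet{hofer}, which treat pairwise exclusion at bounded intensity. Here the exclusion involves arbitrarily many points and the intensity is infinite. Convexity and scale invariance nevertheless give an estimate that is free of the dimension.

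Section~\ref{sec:theory} constructs the model and describes its posterior. Section~\ref{sec:sampling} gives the sampling algorithms, and Section~\ref{sec:dp} gives the hardness result for the Dirichlet process. Section~\ref{sec:examples} contains examples. The longer proofs are in the appendices.

\section{Theory of the exact likelihood}\label{sec:theory}

\subsection{Defining the model}

Let the sample space $\X$ and the parameter space $\Theta$ be standard Borel spaces, and let $\psi:\X\times\Theta\to\R^m$ be measurable. We write $\mu\psi_t=\int\psi(x,t)\mu(\dd x)$. The number of equations may exceed the dimension of the parameter.

\begin{assumption}\label{as}
For every $t\in\Theta$, the function $\psi(\cdot,t)$ is bounded, and the closed convex hull $K_t$ of $\psi(\X,t)$ has the origin in its interior. There is a countable set $A\subset\X$ such that $\psi(A,t)$ has closed convex hull $K_t$ for every $t$.
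\end{assumption}

We call the points of $A$ \emph{anchors}. If $\X$ is a separable metric space and $\psi$ is continuous in $x$, any countable dense set will do.

By a \emph{gauge} we mean a real function $N$ on the finitely supported finite measures on $\X$ that is measurable in the weights and locations of the atoms and satisfies, for $c\ge0$,
\[
N(c\mu)=cN(\mu),\qquad \mu(\X)\le N(\mu)\le N(\mu+\mu')\le N(\mu)+N(\mu').
\]
The estimating equation supplies the gauge
\begin{equation}\label{eq:N}
N_t(\mu)=\mu(\X)+\rho_t(-\mu\psi_t).
\end{equation}
Homogeneity and subadditivity are inherited from $\rho_t$. Monotonicity holds because $\rho_t(\mu'\psi_t)\le\mu'(\X)$, so that $\rho_t(-\mu\psi_t)\le\rho_t(-\mu\psi_t-\mu'\psi_t)+\mu'(\X)$. The second term of \eqref{eq:N} is the infimum of the masses that can be added to $\mu$ to balance the equation.

Let $\alpha$ be a finite measure on $\X$ with total mass $\phi>0$. We identify a point $z=(w,x)$ of $(0,\infty)\times\X$ with the atom $w\delta_x$, and we put
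\[
\nu(\dd w,\dd x)=w^{-1}\,\dd w\,\alpha(\dd x).
\]

\begin{theorem}\label{th:process}
Let $\phi\le2/5$. For every gauge $N$ there is a point process $\eta$ on $(0,\infty)\times\X$ such that, for all $k\ge1$ and all measurable $f\ge0$,
\begin{equation}\label{eq:corr}
\E\sum_{\substack{z_1,\dots,z_k\in\eta\\ \text{distinct}}}f(z_1,\dots,z_k)=\int f(z_1,\dots,z_k)\,\one\{N(z_1+\dots+z_k)<1\}\,\dd\nu^k .
\end{equation}
Almost surely, the supremum of $N$ over finite sums of distinct points of $\eta$ is strictly less than one.
\end{theorem}

The proof is in Appendix~\ref{app:process}. When $N$ is total mass and $\phi=1$, Eqn.~\eqref{eq:corr} describes the atoms of a Dirichlet process, whose weights have the Poisson--Dirichlet distribution \citep{watterson}. Conditioning a Dirichlet process on a constraint would instead multiply $\nu^k$ by a factor measuring how easily the \emph{remaining} atoms can satisfy that constraint. This factor is the source of the dependence on $\alpha$ in the effective likelihood. In \eqref{eq:corr} it is an indicator.

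\begin{model}\label{mod}
Suppose that Assumption~\ref{as} holds, that $\alpha(A)=0$ and that $\phi\le2/5$.
\begin{enumerate}
\item Draw $t$ from an arbitrary probability distribution $P_\theta$ on $\Theta$.
\item Draw the process $\eta$ of Theorem~\ref{th:process} for the gauge $N_t$, and let $\mu$ be the sum of its points.
\item Put $s=1-\mu(\X)$ and $F=\mu+sC$, where $C$ is a finitely supported distribution on $A$ with $C\psi_t=-\mu\psi_t/s$.
\item Draw $X_1,X_2,\dots$ independently from $F$.
\end{enumerate}
\end{model}

We check that the third step is possible. Since $\psi(\cdot,t)$ is bounded and $\rho_t$ is continuous, the last assertion of Theorem~\ref{th:process} gives $\mu(\X)+\rho_t(-\mu\psi_t)<1$. Hence $s>0$, and $y=-\mu\psi_t/s$ is interior to $K_t$. A convex subset of $\R^m$ has the same interior as its closure, so $y$ is a convex combination of points of $\psi(A,t)$. By Carath\'eodory's theorem these can be taken affinely independent. We use the first such set of anchors in a fixed enumeration of the finite subsets of $A$. The weights are then unique, and $C$ is a measurable function of $(t,\mu)$. We write $\Pi_t$ for the law of $F$ given $t$. Its measurability in $t$ follows from the construction in Appendix~\ref{app:process}.

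\subsection{Posterior distribution under the model}

Define the convex set
\[
D_t(\xn)=\Big\{v\in[0,\infty)^n:N_t\Big(\sum_iv_i\delta_{x_i}\Big)<1\Big\}.
\]
By \eqref{eq:L}, \eqref{eq:N} and homogeneity,
\begin{equation}\label{eq:vol}
L_n(t;\xn)=\int_{[0,\infty)^n}e^{-N_t(\sum_ie_i\delta_{x_i})}\,\dd e=\int_0^\infty e^{-r}r^n\vol D_t(\xn)\,\dd r=n!\,\vol D_t(\xn).
\end{equation}
In particular $0<L_n\le1$. Let $U_n$ be the unnormalized urn measure of \citet{blackwell},
\[
U_n(\dd\xn)=\prod_{i=1}^n\Big(\alpha+\sum_{j<i}\delta_{x_j}\Big)(\dd x_i).
\]

\begin{theorem}\label{th:main}
In Model~\ref{mod} the following hold for every $t\in\Theta$.
\begin{enumerate}
\item[(a)] $F\psi_t=0$ almost surely under $\Pi_t$.
\item[(b)] For every $n\ge1$ and every measurable $B\subset(\X\setminus A)^n$,
\[
\int F^n(B)\,\Pi_t(\dd F)=\frac1{n!}\int_BL_n(t;\xn)\,U_n(\dd\xn).
\]
Consequently, on samples that avoid $A$, a version of the posterior distribution of the parameter is
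\begin{equation}\label{eq:post}
\pi_n(\dd t)\propto L_n(t;\xn)\,P_\theta(\dd t).
\end{equation}
\item[(c)] Given $t$ and such a sample, $F$ can be coupled with a vector $V$, uniform on $D_t(\xn)$, so that $F\ge\sum_iV_i\delta_{x_i}$.
\item[(d)] If $\X$ is a compact metric space, $\psi(\cdot,t)$ is continuous and $\alpha$ has full support, then the weak support of $\Pi_t$ is the set of all distributions with $F\psi_t=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) holds by construction.

For (b) and (c), note that an observation outside $A$ is drawn from one of the points of $\eta$. Split the weight of each point uniformly at random among the observations drawn from it, and let $V_i$ be the share of observation $i$. Then $F\ge\sum_iV_i\delta_{X_i}$.

Fix a partition of $\{1,\dots,n\}$ into blocks of sizes $n_1,\dots,n_k$. Consider the event that the sample avoids $A$ and that two observations share a point of $\eta$ exactly when they share a block. By \eqref{eq:corr}, the points $(w_j,y_j)$ that are used have on this event the distribution
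\[
\one\Big\{N_t\Big(\sum_jw_j\delta_{y_j}\Big)<1\Big\}\prod_{j=1}^kw_j^{\,n_j-1}\,\dd w_j\,\alpha(\dd y_j).
\]
Uniform splitting turns $w^{\,l-1}\dd w$ into $(l-1)!$ times Lebesgue measure on $[0,\infty)^l$. Also $\sum_jw_j\delta_{y_j}=\sum_iV_i\delta_{X_i}$. Expanding the product that defines $U_n$ shows that it is the sum over partitions of the measures $\prod_j(n_j-1)!\,\alpha(\dd y_j)$, with $x_i=y_j$ for $i$ in block $j$. Therefore, on the event that the sample avoids $A$, the joint law of the sample and $V$ is
\[
\one\{v\in D_t(\xn)\}\,\dd v\;U_n(\dd\xn).
\]
This gives (c). Integrating over $v$ and using \eqref{eq:vol} gives the identity in (b). Since $U_n$ does not depend on $t$, Bayes' rule gives \eqref{eq:post}.

For (d), the constraint set is weakly closed, so it contains the support. Let $F^*\psi_t=0$ and $\delta\in(0,1)$. A finitely supported distribution $G$ that is weakly close enough to $F^*$ satisfies $N_t((1-\delta)G)<1$. This inequality persists when the weights and locations of the atoms are slightly perturbed. By \eqref{eq:corr}, with positive probability $\eta$ contains points in any prescribed neighbourhoods of the atoms of $(1-\delta)G$. If these neighbourhoods are small, those points carry all but $2\delta$ of the mass of $F$. Hence every weak neighbourhood of $F^*$ has positive probability.
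\end{proof}

Whenever the root of the estimating equation is unique, (a) says that $t=\theta(F)$, so the functional has exactly the marginal prior $P_\theta$. Model~\ref{mod} is then a proposal model in the sense of \citet{meng}, with a known induced prior and with effective likelihood proportional to $L_n$. The marginal prior may also have atoms or be singular.

If $\alpha$ is discrete, for instance on a recording grid disjoint from $A$, then the model is dominated and \eqref{eq:post} is the elementary form of Bayes' rule. More generally, if the data come from a distribution $F_0\ll\alpha$, then $F_0^n\ll U_n$, and every version of the posterior equals \eqref{eq:post} almost surely.

The prior does give mass to the anchors. By (b), the first observation falls in $A$ with prior probability at least $1-\phi$. An exceptional set is unavoidable for this likelihood. For the mean on $[0,1]$ we have $L_1(t;x)=\min\{t/x,(1-t)/(1-x)\}$. If this were a marginal likelihood on the whole sample space, some measure $U$ would satisfy $\int L_1(t;x)U(\dd x)=1$ for all $t\in(0,1)$. Each $L_1(\cdot;x)$ is concave, so $U$-almost every one of them would be affine. This forces $x\in\{0,1\}$, and only the Bernoulli model remains.

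\subsection{Large samples and high-dimensional parameters}

The likelihood has no learning rate to calibrate. It gives the efficient variance automatically, and it remains informative when the dimension exceeds the sample size. Write $\Psi(t)=F_0\psi_t$ and $\Psi_n(t)=n^{-1}\sum_i\psi(X_i,t)$.

\begin{theorem}\label{th:asym}
Let Assumption~\ref{as} hold, let $X_1,\dots,X_n$ be independent with distribution $F_0$, and define $\pi_n$ by \eqref{eq:post}.
\begin{enumerate}
\item[(a)] Let $\Theta\subset\R^d$ be compact, and let $\psi$ be bounded and Lipschitz in $t$, uniformly in $x$. Suppose that $\Psi$ vanishes only at an interior point $\theta_0$, where it has a derivative $J$ of rank $d$, and that $\Sigma=F_0(\psi_{\theta_0}\psi_{\theta_0}^\top)$ is nonsingular. Suppose that near $\theta_0$ the prior has a continuous positive density. Put $\Omega=(J^\top\Sigma^{-1}J)^{-1}$ and $\hat\theta_n=\theta_0-\Omega J^\top\Sigma^{-1}\Psi_n(\theta_0)$. Then the total variation distance between $\pi_n$ and $\mathrm{Normal}(\hat\theta_n,\Omega/n)$ tends to zero in probability.
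\item[(b)] Let $\theta$ be the mean on $\X=[0,1]^d$, with $\Theta=(0,1)^d$, and allow $d$, $F_0$ and $P_\theta$ to depend on $n$. Suppose that the true mean $\theta_0$ lies in $[2r,1-2r]^d$ for a fixed $r>0$, that $\log d=o(n)$, and that $-\log P_\theta(\|t-\theta_0\|_\infty\le\epsilon)=o(n)$ for each $\epsilon>0$. Then $\pi_n(\|t-\theta_0\|_\infty>\delta)\to0$ in probability for each $\delta>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:asym}. The matrix $\Omega$ is the efficiency bound of \citet{chamberlain}, and it is the sandwich variance when $m=d$. In (b) the uniform prior is allowed when $d=o(n)$, and an informative prior can allow $d$ to be much larger than $n$.

\section{Posterior sampling}\label{sec:sampling}

If $P_\theta$ has density $p_\theta$, then by \eqref{eq:vol} the posterior is the $t$-marginal of the density on $\Theta\times[0,\infty)^n$ proportional to
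\[
p_\theta(t)\exp\Big\{-\sum_ie_i-\rho_t\Big(-\sum_ie_i\psi(x_i,t)\Big)\Big\}.
\]
A Metropolis--Hastings chain can target this exactly whenever $\rho_t$ can be evaluated. No density is estimated, and $\eta$ is never simulated. For linear functionals there is also a guarantee on the running time.

\begin{theorem}\label{th:alg}
Let $\theta(F)=\int g\,\dd F$ for a bounded measurable $g:\X\to\R^d$, so that $\psi(x,t)=g(x)-t$. Let the closed convex hull $K$ of $g(\X)$ have nonempty interior. The following hold for all $n$, $d$ and $\xn$.
\begin{enumerate}
\item[(a)] On the interior of $K$, the function $L_n(\cdot;\xn)$ is log-concave and is proportional to the density of
\begin{equation}\label{eq:draw}
W_0Y+\sum_{i=1}^nW_i\,g(x_i),\qquad (W_0,W_1,\dots,W_n)\sim\mathrm{Dirichlet}(d+1,1,\dots,1),
\end{equation}
where $Y$ is uniform on $K$ and independent of the weights.
\item[(b)] Let $p_\theta\propto e^{-\Phi}$ on an open convex set $\Theta\subset K$, where $\Phi$ is convex and $\sup\Phi-\inf\Phi\le\Lambda$. Suppose we are given membership oracles for $\Theta$ and $K$, an evaluation oracle for $\Phi$, and Euclidean balls $B(t_0,r)\subset\Theta\subset K\subset B(t_0,R)$. Then one can sample from \eqref{eq:post}, within total variation distance $\epsilon$, with a number of oracle calls and arithmetic operations polynomial in $n$, $d$, $\Lambda$, $\log(R/r)$ and $\log(1/\epsilon)$.
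\end{enumerate}
\end{theorem}

\begin{proof}
Here $K_t=K-t$. Write $v_0=1-\sum_{i\ge1}v_i$. Up to boundary sets of volume zero, $D_t(\xn)$ is the section at $t$ of
\[
\mathcal K=\Big\{(v,t):v_0,v_1,\dots,v_n\ge0,\ \ t\in\sum_{i\ge1}v_ig(x_i)+v_0K\Big\}.
\]
This is the convex hull of $\{0\}\times K$ and the $n$ points $(u_i,g(x_i))$, where $u_i$ is the $i$th coordinate vector. The volumes of its sections are log-concave in $t$ by the Brunn--Minkowski inequality. Its section at $v$ has volume $v_0^d\vol K$. Hence the $t$-coordinate of a uniform point of $\mathcal K$ has the law \eqref{eq:draw}, which proves (a).

For (b) we use the following form of the log-concave sampling theorem of \citet{lovasz}. Let a convex body in $\R^k$ be given by a membership oracle and by concentric inner and outer balls whose radii have ratio $\kappa$. Let a convex function on it, with oscillation at most $\Lambda$, be given by an oracle. Then the density proportional to the exponential of minus that function can be sampled within $\epsilon$ in time polynomial in $k$, $\Lambda$, $\log\kappa$ and $\log(1/\epsilon)$.

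The posterior is the $t$-marginal of the density proportional to $e^{-\Phi(t)}$ on $\mathcal K\cap\{t\in\Theta\}$. Membership in this set is decided by testing $t\in\Theta$ and $v_0^{-1}\{t-\sum_{i\ge1}v_ig(x_i)\}\in K$. Translate and scale so that $t_0=0$ and $R=1$. If $0\le v_i\le r/(4n)$ for all $i\ge1$ and $|t|\le r/2$, then $|t-\sum_{i\ge1}v_ig(x_i)|\le3r/4\le v_0r$. The set therefore contains a known ball of radius $r/(8n)$. Its diameter is at most three, so the sampling theorem applies.
\end{proof}

Part (a) also gives a simple practical algorithm. Propose $t'$ from \eqref{eq:draw}, which is a Bayesian bootstrap with one extra observation of weight $d+1$, and accept it with probability $\min\{1,p_\theta(t')/p_\theta(t)\}$. This is the sampler of \citet{meng} with a constant $q_\theta$. Under the uniform prior on $K$, Theorem~\ref{th:main}(c) further shows that the posterior mass of $F$ away from the data, anchors included, is at most a $\mathrm{Beta}(d+1,n)$ variable.

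\section{The Dirichlet process as a proposal model}\label{sec:dp}

One might hope to keep the Dirichlet process and find a better algorithm. The next result rules this out in the worst case, even for linear functionals and uniform marginal priors.

\begin{theorem}\label{th:hard}
Fix any precision $\phi>0$, and let the proposal be the Dirichlet process with that precision and the uniform base distribution on $[0,1]$. An instance consists of
\begin{itemize}
\item a function $g:[0,1]\to\{-1,0,1\}^d$, listed by its values on $k$ intervals of equal length, with $\theta(F)=\int g\,\dd F$;
\item a polytope given by rational inequalities, whose uniform density $p_\theta$ has $p_\theta/q_\theta$ bounded;
\item rational observations $x_1,\dots,x_n$.
\end{itemize}
Suppose that a randomized polynomial-time algorithm can, on every instance, sample the vector of signs of $\theta$ under the $\theta$-augmented posterior within total variation distance $1/4$. Then $\mathrm{NP}=\mathrm{RP}$.
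\end{theorem}

The proof, in Appendix~\ref{app:hard}, encodes a satisfiability problem in the modes of the effective likelihood. It uses only the masses of the $k$ intervals, so it applies equally to a discrete base distribution that gives them equal mass. The instances constructed there satisfy the hypotheses of Theorem~\ref{th:alg}(b): membership in $K$ is a linear program, $\Lambda=0$, and $R/r$ is polynomial. One irrational point of each interval serves as an anchor. Thus the same functional, marginal prior and data are tractable under Model~\ref{mod}.

\section{Examples}\label{sec:examples}

\subsection{A quantile}

Let $\X=\Theta=\R$ and $\psi(x,t)=\one\{x\le t\}-\tau$ with $0<\tau<1$. Any countable set that is unbounded in both directions can serve as $A$. Here
\[
N_t(\mu)=\max\Big\{\frac{\mu(-\infty,t]}{\tau},\ \frac{\mu(t,\infty)}{1-\tau}\Big\},
\]
so $D_t(\xn)$ is a product of two simplices. If $k$ observations are at most $t$, then
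\[
L_n(t;\xn)=\binom nk\tau^k(1-\tau)^{n-k}.
\]
This is Jeffreys' substitution likelihood, of which \eqref{eq:L} is therefore an extension to general estimating equations.

\subsection{The mean and variance}

Let $\X=[-b,b]$ and $g(x)=(x,x^2)$, so that $K=\{(t_1,t_2):t_1^2\le t_2\le b^2\}$. The map from $(t_1,t_2)$ to the mean and variance has unit Jacobian. For any prior density on the attainable pairs of mean and variance, the exact posterior is obtained by drawing \eqref{eq:draw} with $\mathrm{Dirichlet}(3,1,\dots,1)$ weights, transforming the draw, and weighting by the prior density.

\subsection{A mean with data missing at random}

We observe $(X,C,CY)$, where $C$ indicates that $Y$ is recorded. Put $\zeta=\beta_0+\beta_1X$ and $\omega=\{1+e^{-\gamma_0-\gamma_1X}\}^{-1}$. The doubly robust mean $\vartheta$ studied by \citet{meng} is a coordinate of the root of
\[
\psi=\Big(\zeta+\frac{C(Y-\zeta)}{\omega}-\vartheta,\ \ C(Y-\zeta),\ \ XC(Y-\zeta),\ \ C-\omega,\ \ X(C-\omega)\Big).
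\]
Let $X$ and $Y$ range over compact intervals, and let $\Theta$ be a compact set of values of $(\vartheta,\beta,\gamma)$ at which the origin is interior to $K_t$. Theorem~\ref{th:main} applies to any prior on $\Theta$, and so to any extension of a subjective prior for $\vartheta$. The function $\psi$ is bounded and Lipschitz. Under the remaining conditions of Theorem~\ref{th:asym}(a), credible intervals for $\vartheta$ agree asymptotically with the sandwich confidence intervals, whether or not either working regression is correct.

\section{Discussion and conclusion}

A parameter defined by a bounded estimating equation has a likelihood that comes from a proper nonparametric prior and depends only on the estimating function and the sample space. It can be multiplied by any marginal prior, as empirical likelihood often is, and the result is a true posterior within a joint model for the whole distribution. For means this also resolves the computational difficulty of $\theta$-augmentation in high dimensions.

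There are three restrictions. First, the range of the estimating function enters the likelihood. For a mean on the whole real line, every set of weights with total less than one can be balanced, so the volume carries no information, in line with \citet{bahadur}. Under Theorem~\ref{th:asym}(a), the choice of a fixed bound has no first-order effect. Second, the data must avoid the anchors, which in general excludes purely categorical sample spaces. Third, the bound on running time is proved only for linear functionals with log-concave priors. We have not studied small-sample performance by simulation.

Theorem~\ref{th:process} applies to every gauge, so it may be useful for other convex constraints, such as moment bounds or known marginal distributions. We do not know the largest constant that can replace $2/5$. It is at most one, because when $N$ is total mass, \eqref{eq:corr} gives the points an expected total mass of $\phi$. Its value does not affect the likelihood.

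\appendix

\section{Details regarding Theorem~\ref{th:process}}\label{app:process}

Call $N(z)$ the \emph{size} of the point $z$. Since $N(w\delta_x)=wN(\delta_x)$, the image of $\nu$ under the size map is $\phi\,\dd u/u$. The measure $\nu$ is invariant under $z\mapsto cz$ for $c>0$.

Let $\chi(S)=\one\{N(S)<1\}$ for finitely supported measures $S$. For a set $B$ of points with $\nu(B)<\infty$, define $(T_Bf)(S)=\int_Bf(S+z)\,\nu(\dd z)$. These operators are bounded in the supremum norm, commute with each other, and are additive in $B$. Put
\begin{equation}\label{eq:j}
j_B(S)=(e^{-T_B}\chi)(S)=\sum_{l\ge0}\frac{(-1)^l}{l!}\int_{B^l}\chi(S+z_1+\dots+z_l)\,\dd\nu^l .
\end{equation}
By inclusion--exclusion, this must be the density for the event that the points of $\eta$ in $B$ are exactly those making up $S$. The task is to show that it is nonnegative.

\subsection*{A dimension-free estimate}

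\begin{lemma}\label{lem}
Let $\phi<1/2$, let $N$ be a gauge, and let $B\subset\{z:N(z)<1\}$ have finite $\nu$-measure. Then
\[
\big|e^{\nu(B)}j_B(0)-1\big|\le\frac{\phi^2}{1-2\phi}.
\]
\end{lemma}

\begin{proof}
Write $z_I=\sum_{i\in I}z_i$. Expanding $\exp\{\nu(B)-T_B\}$ gives
\[
e^{\nu(B)}j_B(0)=1+\sum_{k\ge1}\frac1{k!}\int_{B^k}\Delta\,\dd\nu^k,\qquad
\Delta(z_1,\dots,z_k)=\sum_{I\subset\{1,\dots,k\}}(-1)^{|I|}\chi(z_I).
\]
Almost everywhere there is a unique point $z_i$ of smallest size, say $u\in(0,1)$. Pair each $I$ not containing $i$ with $I\cup\{i\}$. Since $N(z_I)\le N(z_I+z_i)\le N(z_I)+u$,
\begin{equation}\label{eq:pair}
|\Delta|\le\sum_{I\not\ni i}\one\{1-u\le N(z_I)<1\}.
\end{equation}
The empty set contributes nothing. Define
\[
H(s)=\sum_{a\ge1}\frac1{a!}\,\nu^a\big\{N(z_1),\dots,N(z_a)>1,\ \ N(z_1+\dots+z_a)<s\big\}.
\]
By monotonicity all sizes in this event lie in $(1,s)$. Hence $H(s)=0$ for $s\le1$, and $H(s)\le s^\phi-1$ for $s\ge1$.

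We integrate \eqref{eq:pair}, enlarging $B$ to $\{N<1\}$. If $I$ has $a$ elements and $l=k-1-a$ other points remain, the choices of $i$ and $I$ turn $1/k!$ into $1/(a!\,l!)$. The $l$ remaining points are restricted only to have sizes in $(u,1)$, so the sum over $l$ is $\exp\{\phi\log(1/u)\}=u^{-\phi}$. The points of $I$ have sizes greater than $u$. After scaling them by $1/u$, the sum over $a$ is $H(1/u)-H(1/u-1)$. Integrating over $u$ and putting $s=1/u$, we obtain
\[
\big|e^{\nu(B)}j_B(0)-1\big|\le\phi\int_1^\infty s^{\phi-1}\{H(s)-H(s-1)\}\,\dd s
=\phi\int_1^\infty H(s)\{s^{\phi-1}-(s+1)^{\phi-1}\}\,\dd s .
\]
The shift of variable is valid because $s^{\phi-1}H(s)\le s^{2\phi-1}\to0$. The last expression is at most
\[
\phi(1-\phi)\int_1^\infty(s^\phi-1)s^{\phi-2}\,\dd s=\frac{\phi^2}{1-2\phi}.\qedhere
\]
\end{proof}

\subsection*{Construction of the process}

If $N(S)\ge1$, then $j_B(S)=0$. If $N(S)<1$, put
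\[
N_S(\mu)=\inf\{r>0:N(S+\mu/r)<1\}.
\]
This is the Minkowski functional of a convex set that is closed under decreasing the measure, and it satisfies
\begin{equation}\label{eq:res}
N(\mu)\le N_S(\mu)\le\frac{N(\mu)}{1-N(S)}.
\end{equation}
Since $c\mapsto N(S+c\mu)$ is continuous and nondecreasing, $N_S(\mu)<r$ if and only if $N(S+\mu/r)<1$. Thus $N_S$ is again a gauge. Points with $N_S(z)\ge1$ contribute nothing to \eqref{eq:j}. Apply Lemma~\ref{lem} to $N_S$ and $B_S=B\cap\{N_S<1\}$. For $\phi\le2/5$ the bound in the lemma is at most $4/5$, so
\begin{equation}\label{eq:pos}
0<j_B(S)\le2e^{-\nu(B_S)}.
\end{equation}

Let $B(\epsilon)=\{z:\epsilon<N(z)<1\}$. Define a finite point process on $B(\epsilon)$ by giving its $k$-point configurations the measure $j_{B(\epsilon)}(z_1+\dots+z_k)\,\dd\nu^k/k!$. Its total mass is $(e^{T_{B(\epsilon)}}j_{B(\epsilon)})(0)=\chi(0)=1$. Its $k$th factorial moment density is found by summing over all further points, and it equals
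\[
(e^{T_{B(\epsilon)}}j_{B(\epsilon)})(z_1+\dots+z_k)=\chi(z_1+\dots+z_k).
\]
For $\epsilon'<\epsilon$, summing out the points in $B'=B(\epsilon')\setminus B(\epsilon)$ gives $e^{T_{B'}}j_{B(\epsilon')}=j_{B(\epsilon)}$. The processes are therefore consistent, and Kolmogorov's extension theorem gives a process $\eta$ satisfying \eqref{eq:corr}. For $N=N_t$, the series \eqref{eq:j} and the sets $B(\epsilon)$ are jointly measurable in $t$ and the points, so the law of $\eta$ is measurable in $t$.

\subsection*{The boundary is not reached}

For $s\ge1$, scaling shows that $s^{-\phi}\{1+H(s)\}$ is the probability that the points of a Poisson process with intensity $\nu$ on $B(1/s)$ have a sum with $N<1$. By monotonicity of $N$, this probability is nonincreasing in $s$. Hence, for $1\le s<s'$,
\[
H(s')-H(s)\le\{1+H(s)\}\{(s'/s)^\phi-1\}\le s'^{\phi}-s^\phi ,
\]
and so $\dd H(s)\le\phi s^{\phi-1}\dd s$.

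Let $S_\epsilon$ be the sum of the points of $\eta$ in $B(\epsilon)$, so that $N(S_\epsilon)<1$ almost surely. If $N(S)=r<1$, then by \eqref{eq:res} the set $B(\epsilon)\cap\{N_S<1\}$ contains $\{\epsilon<N<1-r\}$. Eqn.~\eqref{eq:pos} then gives $j_{B(\epsilon)}(S)\le2\{\epsilon/(1-r)\}^\phi$. For $0<a<1$ it follows that
\[
\Pr\{N(S_\epsilon)>a\}\le2\int_a^1\Big(\frac{\epsilon}{1-r}\Big)^\phi\,\dd H(r/\epsilon)\le2\phi\int_a^1r^{\phi-1}(1-r)^{-\phi}\,\dd r .
\]
As $\epsilon\downarrow0$, the variable $N(S_\epsilon)$ increases to the supremum in Theorem~\ref{th:process}. Letting $\epsilon\downarrow0$ and then $a\uparrow1$ shows that this supremum is less than one almost surely. \qed

\section{Details regarding Theorem~\ref{th:hard}}\label{app:hard}

We reduce from satisfiability with three literals per clause. Given a formula in $v$ variables, put
\[
M=100v^2,\qquad n=vM,\qquad k=4n+1,\qquad d=3n,\qquad \epsilon=1/(100n).
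\]
By adding unused variables we may assume that $\beta=\phi/k\le1$.

\subsection*{The instance}

Arrange $4n$ of the intervals in $n$ blocks of four, indexed by $(j,l)$ with $j\le v$ and $l\le M$. Each block has three coordinates of its own. On the four intervals of a block, $g$ takes the values $(1,1,-1)$, $(1,-1,-1)$, $(1,0,1)$ and $(1,0,0)$ in these coordinates, and zero in all others. On the remaining interval $g=0$. Let $a,b,c,e$ be the masses of the four intervals, multiplied by $4n$. The corresponding coordinates of $4n\theta$ are
\[
\sigma=a+b+c+e,\qquad u=a-b,\qquad \tau=c-a-b .
\]
The data consist of one point from the third interval of each block. The polytope is given by
\[
\sigma_{jl}\in[2,2+\epsilon],\qquad\tau_{jl}\in[0,\epsilon],\qquad|u_{j1}|\le1-2\epsilon,\qquad u_{jl}-u_{j1}\in[0,\epsilon]\quad(l\ge2),
\]
together with one inequality $\sum\pm u_{j1}\ge-3/2$ for each clause. The sum runs over the three literals, with a minus sign for a negated variable. The polytope has nonempty interior, since the clause inequalities hold strictly when all $u_{j1}$ are near zero.

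\subsection*{The effective likelihood}

Under the proposal the interval masses are $\mathrm{Dirichlet}(\beta,\dots,\beta)$. Given $\theta$, the mass of the remaining interval is fixed, and it is positive on the polytope. The blocks are then independent. Each has one free variable $c$, with density proportional to $(abce)^{\beta-1}$ on the interval with endpoints
\[
c_-=|u|+\tau,\qquad c_+=(\sigma+\tau)/2 .
\]
On the polytope $c_+-c_-\ge\epsilon/2$. The Dirichlet density is bounded below because $\beta\le1$. Hence $q_\theta$ is bounded below there, and $p_\theta/q_\theta$ is bounded.

We have $\min(a,b)=(c-c_-)/2$ and $e=2(c_+-c)$, while $c\max(a,b)$ increases with $c$. The conditional law of $c$ is thus a symmetric beta law on $(c_-,c_+)$ reweighted by a nonincreasing function. Such a reweighting cannot increase the mean, so
\begin{equation}\label{eq:gadget}
c_-\le\E(c\mid\theta)\le(c_-+c_+)/2 .
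\end{equation}
The $\theta$-augmented posterior density is proportional to $p_\theta\,\ell$, where $\ell=\prod_{j,l}\E(c_{jl}\mid\theta)$.

\subsection*{Recovering an assignment}

Suppose that the formula has a satisfying assignment, with signs $s_j\in\{-1,1\}$. The points with $s_ju_{j1}\in[1-3\epsilon,1-2\epsilon]$ for all $j$ satisfy the clause inequalities. They have prior probability at least $(\epsilon/2)^v$, because $(u_{11},\dots,u_{v1})$ is uniform on a subset of $[-1,1]^v$. On these points \eqref{eq:gadget} gives $\ell\ge(1-4\epsilon)^n\ge0.96$.

Now consider a point with $|u_{j1}|\le1/2$ for some $j$. The $M$ blocks of that variable have $(c_-+c_+)/2\le3/4+3\epsilon/2\le4/5$, and every other block has $c_+\le1+\epsilon$. Thus $\ell\le e^{0.01}(4/5)^M$. The posterior probability of all such points is at most
\[
1.1\,(4/5)^{100v^2}(20000v^3)^v\le1.1\,e^{-12v^2}<10^{-4}.
\]
At every other point of the polytope, the signs of the $u_{j1}$ satisfy the formula, since three false literals would give a clause sum below $-3/2$. The assumed algorithm therefore finds a satisfying assignment with probability greater than $1/2$ whenever one exists. The assignment can be checked, so $\mathrm{NP}=\mathrm{RP}$. \qed

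\section{Asymptotics}\label{app:asym}

Write $\psi_i=\psi(X_i,t)$ and $S=\sum_iE_i\psi_i$. The symbol $\E$ denotes expectation over the $E_i$ with the data fixed.

\subsection*{Proof of Theorem~\ref{th:asym}(a)}

Let $|\psi|\le b$, so that $\rho_t(y)\ge|y|/b$. A bounded class that is Lipschitz in a bounded Euclidean parameter is Donsker \citep[Example 19.7]{vdv}. Hence $\sup_t\sqrt n\,|\Psi_n(t)-\Psi(t)|=O_P(1)$. Also, for $t=\theta_0+h/\sqrt n$ and uniformly over bounded $h$,
\begin{equation}\label{eq:lin}
\sqrt n\,\Psi_n(t)=Z_n+Jh+o_P(1),\qquad Z_n=\sqrt n\,\Psi_n(\theta_0).
\end{equation}

We need a bound on characteristic functions. Suppose that $|y_i|\le b'$ and that the eigenvalues of $n^{-1}\sum_iy_iy_i^\top$ are at least $\kappa>0$. Since $\log(1+sx)\ge s\log(1+x)$ for $s\in[0,1]$ and $x\ge0$, the characteristic function of $n^{-1/2}\sum_iE_iy_i$ has modulus
\begin{equation}\label{eq:cf}
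\prod_i\{1+(\xi^\top y_i)^2/n\}^{-1/2}\le(1+b'^2|\xi|^2/n)^{-n\kappa/(2b'^2)}.
\end{equation}
The right side decreases in $n$ and is integrable for large $n$. Almost surely for all large $n$, the vectors $\psi_i$ meet these conditions uniformly over $t$ in a fixed small neighbourhood $O$ of $\theta_0$.

\emph{Local behaviour.} Let $f_{n,t}$ be the density of $n^{-1/2}(S-\E S)$, and let $f_\Sigma$ be the $\mathrm{Normal}(0,\Sigma)$ density. Almost surely, along every sequence $t_n\to\theta_0$, Lindeberg's theorem, \eqref{eq:cf} and Fourier inversion give $f_{n,t_n}\to f_\Sigma$ uniformly. We have
\[
n^{m/2}L_n(t)=\int e^{-\rho_t(-y)}f_{n,t}\big(n^{-1/2}y-\sqrt n\,\Psi_n(t)\big)\,\dd y .
\]
As $t\to\theta_0$, the set $K_t$ converges to $K_{\theta_0}$ in Hausdorff distance, so $\rho_t\to\rho_{\theta_0}$ pointwise. Dominated convergence and \eqref{eq:lin} give, uniformly over bounded $h$,
\begin{equation}\label{eq:local}
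n^{m/2}L_n(\theta_0+h/\sqrt n)=c_0f_\Sigma(Z_n+Jh)+o_P(1),\qquad c_0=\int e^{-\rho_{\theta_0}(y)}\dd y\in(0,\infty).
\end{equation}

\emph{Tails.} Put $\lambda=\Psi_n(t)/(2b^2)$. Then $|\lambda|\le1/(2b)$, so $\rho_t(-y)\ge\lambda^\top y+|y|/(2b)$. Tilting the exponential variables gives
\[
L_n(t)\le\prod_i(1+\lambda^\top\psi_i)^{-1}\;\E e^{-|S'|/(2b)},\qquad S'=\sum_i\frac{E_i\psi_i}{1+\lambda^\top\psi_i}.
\]
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the product is at most $\exp\{-n|\Psi_n(t)|^2/(4b^2)\}$. The expectation is at most one. For $t\in O$ it is at most a constant times $n^{-m/2}$, because \eqref{eq:cf} applies to the vectors $\psi_i/(1+\lambda^\top\psi_i)$ and bounds the density of $S'$.

Compactness, uniqueness of the root and the rank condition give $|\Psi(t)|\ge c|t-\theta_0|$ on $\Theta$ for some $c>0$. Hence $n|\Psi_n(t)|^2\ge c^2|h|^2/2-O_P(1)$ uniformly in $t$. Outside $O$ the likelihood is therefore exponentially small. Inside $O$, the left side of \eqref{eq:local} is at most $O_P(1)e^{-c'|h|^2}$ for some $c'>0$, and we may take the prior density to be bounded there.

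It follows that the measure $n^{(m+d)/2}L_n(t)P_\theta(\dd t)$, written in the variable $h$, differs in total variation by $o_P(1)$ from $c_0\,p_\theta(\theta_0)f_\Sigma(Z_n+Jh)\,\dd h$. Since $Z_n=O_P(1)$, the mass of the latter is bounded away from zero in probability. After normalization it is the normal law with mean $-\Omega J^\top\Sigma^{-1}Z_n$ and variance $\Omega$. \qed

\subsection*{Proof of Theorem~\ref{th:asym}(b)}

Here $\psi_i=X_i-t$ and $\rho_t(y)\ge\|y\|_\infty$. Let $\lambda$ equal $(\bar X_n-t)/2$ in one coordinate of largest modulus, and zero elsewhere. Then $\rho_t(-y)\ge\lambda^\top y$, and as above
\[
L_n(t)\le\prod_i(1+\lambda^\top\psi_i)^{-1}\le\exp\{-n\|\bar X_n-t\|_\infty^2/4\}.
\]
If $\|t-\theta_0\|_\infty\le\epsilon\le r$, then $\rho_t(y)\le\|y\|_\infty/r$, and Jensen's inequality gives
\[
L_n(t)\ge\exp\{-n(\Gamma_n+\epsilon)/r\},\qquad \Gamma_n=\E\Big\|\frac1n\sum_iE_i(X_i-\theta_0)\Big\|_\infty\ge\|\bar X_n-\theta_0\|_\infty .
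\]
Unconditionally, each coordinate of $E_i(X_i-\theta_0)$ is centred and bounded in modulus by $E_i$. Bernstein's inequality and a union bound show that the mean of $\Gamma_n$ is of order at most $\{n^{-1}\log(2d)\}^{1/2}+n^{-1}\log(2d)$, which tends to zero.

Let $\delta\le1$ and $\epsilon=r\delta^2/64$. With probability tending to one $\Gamma_n\le\epsilon$, and then
\[
\pi_n(\|t-\theta_0\|_\infty>\delta)\le\frac{\exp(-n\delta^2/16+2n\epsilon/r)}{P_\theta(\|t-\theta_0\|_\infty\le\epsilon)}=\exp\{-n\delta^2/32+o(n)\}.
\]
The right side tends to zero. \qed

\begin{thebibliography}{99}

\bibitem[Bahadur and Savage(1956)]{bahadur} Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.

\bibitem[Bissiri et~al.(2016)]{bissiri} Bissiri, P. G., Holmes, C. C. and Walker, S. G. (2016). A general framework for updating belief distributions. \emph{J. R. Stat. Soc. B} 78, 1103--1130.

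\bibitem[Blackwell and MacQueen(1973)]{blackwell} Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via P\'olya urn schemes. \emph{Ann. Statist.} 1, 353--355.

\bibitem[Bornn et~al.(2019)]{bornn} Bornn, L., Shephard, N. and Solgi, R. (2019). Moment conditions and Bayesian non-parametrics. \emph{J. R. Stat. Soc. B} 81, 5--43.

\bibitem[Chamberlain(1987)]{chamberlain} Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.

\bibitem[Dempster(1966)]{dempster} Dempster, A. P. (1966). New methods for reasoning towards posterior distributions based on sample data. \emph{Ann. Math. Statist.} 37, 355--374.

\bibitem[Gaffke(2005)]{gaffke} Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. \emph{Math. Methods Statist.} 14, 451--467.

\bibitem[Hofer-Temmel(2017)]{hofer} Hofer-Temmel, C. (2017). Shearer's point process, the hard-sphere model, and a continuum Lov\'asz local lemma. \emph{Adv. Appl. Probab.} 49, 1--23.

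\bibitem[Jeffreys(1961)]{jeffreys} Jeffreys, H. (1961). \emph{Theory of Probability}, 3rd ed. Oxford University Press.

\bibitem[Kessler et~al.(2015)]{kessler} Kessler, D. C., Hoff, P. D. and Dunson, D. B. (2015). Marginally specified priors for non-parametric Bayesian estimation. \emph{J. R. Stat. Soc. B} 77, 35--58.

\bibitem[Kitamura and Otsu(2011)]{kitamura} Kitamura, Y. and Otsu, T. (2011). Bayesian analysis of moment condition models using nonparametric priors. Working paper, Yale University.

\bibitem[Kuna et~al.(2007)]{kuna} Kuna, T., Lebowitz, J. L. and Speer, E. R. (2007). Realizability of point processes. \emph{J. Stat. Phys.} 129, 417--439.

\bibitem[Lazar(2003)]{lazar} Lazar, N. A. (2003). Bayesian empirical likelihood. \emph{Biometrika} 90, 319--326.

\bibitem[Lenard(1975)]{lenard} Lenard, A. (1975). States of classical statistical mechanical systems of infinitely many particles. II. Characterization of correlation measures. \emph{Arch. Ration. Mech. Anal.} 59, 241--256.

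\bibitem[Lov\'asz and Vempala(2006)]{lovasz} Lov\'asz, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. \emph{Proc. 47th IEEE Symposium on Foundations of Computer Science}, 57--68.

\bibitem[McAlinn and Takanashi(2026)]{mcalinn} McAlinn, K. and Takanashi, K. (2026). When is generalized Bayes Bayesian? A decision-theoretic characterization of loss-based updating. arXiv:2602.01573.

\bibitem[Meng and Stephens(2022)]{meng} Meng, V. Y. and Stephens, D. A. (2022). Targeting functional parameters with semiparametric Bayesian inference. arXiv:2204.09862.

\bibitem[Monahan and Boos(1992)]{monahan} Monahan, J. F. and Boos, D. D. (1992). Proper likelihoods for Bayesian analysis. \emph{Biometrika} 79, 271--278.

\bibitem[Owen(1990)]{owen} Owen, A. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 18, 90--120.

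\bibitem[Rubin(1981)]{rubin} Rubin, D. B. (1981). The Bayesian bootstrap. \emph{Ann. Statist.} 9, 130--134.

\bibitem[Schennach(2005)]{schennach} Schennach, S. M. (2005). Bayesian exponentially tilted empirical likelihood. \emph{Biometrika} 92, 31--46.

\bibitem[Shearer(1985)]{shearer} Shearer, J. B. (1985). On a problem of Spencer. \emph{Combinatorica} 5, 241--245.

\bibitem[Tang and Rao(2022)]{tang} Tang, B. and Rao, V. (2022). Marginally constrained nonparametric Bayesian inference through Gaussian processes. arXiv:2209.13819.

\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Walley(1996)]{walley} Walley, P. (1996). Inferences from multinomial data: learning about a bag of marbles. \emph{J. R. Stat. Soc. B} 58, 3--57.

\bibitem[Watterson(1976)]{watterson} Watterson, G. A. (1976). The stationary distribution of the infinitely-many neutral alleles diffusion model. \emph{J. Appl. Probab.} 13, 639--651.

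\end{thebibliography}

\end{document}
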